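# Bayes-Optimal Fair Classification with a Linear Disparity Constraint via a Weighted Median

Claude

*Autonomous unpublished manuscript*

## Abstract

Fairness constraints change the form of the most accurate classifier. For one linear disparity constraint, Zeng, Jiang, Cheng and Dobriban showed that the optimum is obtained by shifting the Bayes threshold by the smallest amount that restores fairness. We give a short, self-contained proof, based on the observation that this shift is a weighted median. The fairness tolerance enters as a point mass at zero, so a single quantile determines whether the constraint binds, on which side it binds, and how ties are randomized. The argument needs no assumption on the distribution and no duality theorem. It proves the theorem together with its extension to distributions with ties. We also show that the original statement needs three qualifications for general weights, all of which are automatic for the three standard disparity measures.

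## 1 Introduction

Classifiers now inform decisions about credit, employment and health care, and their errors can fall unevenly on protected groups. A common safeguard is to bound a measure of disparity between the groups. The most accurate classifier obeying such a bound, the *fair Bayes-optimal classifier*, is the benchmark for fair learning algorithms.

Early descriptions of these classifiers, for particular fairness criteria, are due to Hardt et al. (2016), Corbett-Davies et al. (2017), Menon and Williamson (2018) and Chzhen et al. (2019). Zeng et al. (2024, Theorem 4.2) treated an arbitrary linear disparity measure and an arbitrary tolerance. They introduced a family of threshold rules indexed by $t\in\mathbb R$, and showed that the fair member with the smallest $|t|$ is optimal among all fair classifiers. Their approach has since been used for functional data (Hu et al., 2025), private federated learning (Xue and Yu, 2026) and estimation of the fairness-accuracy tradeoff (Sharma et al., 2026).

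The work in such a theorem lies in finding the parameter. One needs a threshold rule that is fair and that, unless $t=0$, meets the constraint with equality on the side given by the sign of $t$. Optimality then follows from the one-line inequality of Neyman and Pearson (1933); see also Everett (1963).

Two routes to the parameter are in use. Zeng et al. establish monotonicity and continuity of the disparity in $t$, and then distinguish three cases. Ties on the decision boundary require a second theorem, with its own analysis of one-sided limits (their Appendix B.4).

The other route is duality. Celis et al. (2019) and Xian and Zhao (2024) use strong duality for linear programs. Denis et al. (2021), Hou and Zhang (2024) and Singer et al. (2026) take the parameter from a dual optimization problem. The closest result to ours is Proposition 1 of Hou and Zhang, which allows ties. Table 1 summarizes the comparison.

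| Work | How the parameter is obtained | Treatment of ties |
|---|---|---|
| Zeng et al. (2024) | Analysis of the disparity function, then three cases | Separate theorem |
| Xian and Zhao (2024) | Linear programming duality | Assumed absent, or removed by noise |
| Denis et al. (2021) | Minimizer of the dual function | Assumed absent |
| Hou and Zhang (2024) | Minimizer of the dual function, related to the smallest shift by a separate lemma | Covered |
| This work | One quantile | Covered by the same quantile |

*Table 1. Routes to the optimal parameter. The duality-based papers also cover multi-class or multi-constraint problems, which we do not consider.*

Our contributions are as follows.

1. **A short proof.** We prove the theorem and its extension to ties by one argument (Theorem 4.1). Its only analytic input is that a finite measure on the line has quantiles.
2. **A closed form.** The smallest fair shift is a weighted median of the ratio of the classification margin to the disparity weight.
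3. **Exact scope.** The density hypothesis of Zeng et al. is meant to exclude ties, but does not do so for every weight. We give a necessary and sufficient condition for their deterministic rule to be optimal, and settle two further boundary cases (Section 4.2).

**Paper organization.** Section 2 sets up the problem, and Section 3 introduces the weighted median. Section 4 states the results, and Section 5 concludes. Proofs are in Appendix A. The main theorem needs only Sections A.1 and A.2.

## 2 Classification with a Protected Attribute

We observe features $X\in\mathcal X$ and a protected attribute $A\in\{0,1\}$, and wish to predict a label $Y\in\{0,1\}$.

**Notation and conventions.** Let $\eta_a(x)=\mathbb P(Y=1\mid X=x,A=a)$, $p_a=\mathbb P(A=a)$ and $p_{a,y}=\mathbb P(A=a,Y=y)$. We regard functions of $(x,a)$ as random variables, and write $\eta=\eta_A(X)$ and $g=2\eta-1$. We use $I(\cdot)$ for indicators and put $u^\pm=\max(\pm u,0)$. All functions are measurable.

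### 2.1 Preliminaries

A *classifier* is a function $f:\mathcal X\times\{0,1\}\to[0,1]$, giving the probability of predicting $1$. Its misclassification error is

$$R(f)=\mathbb E[f(1-\eta)+(1-f)\eta]=\mathbb E\eta-\mathbb E[gf].\tag{1}$$

**Definition 2.1 (Linear and Bilinear Disparity; Zeng et al., 2024).** A disparity measure is *linear* if $\mathrm{Dis}(f)=\mathbb E[wf]$ for an integrable weight $w$. It is *bilinear* if, in addition, $w(x,a)=s_a\eta_a(x)+b_a$ for constants $s_a,b_a$.

The standard examples are the differences between the groups in acceptance rate (DD), true positive rate (DO) and false positive rate (PD). Conditioning on $(X,A)$ shows that their weights are

$$w_{\rm DD}=\frac{2a-1}{p_a},\qquad w_{\rm DO}=\frac{(2a-1)\eta_a(x)}{p_{a,1}},\qquad w_{\rm PD}=\frac{(2a-1)(1-\eta_a(x))}{p_{a,0}}.\tag{2}$$

Each has $\mathbb Ew=0$, meaning that constant classifiers have no disparity. We do not require this in general.

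**Definition 2.2 (Fair Bayes-Optimal Classifier).** Given $\delta\ge0$, a classifier is *$\delta$-fair* if $|\mathrm{Dis}(f)|\le\delta$. It is *$\delta$-fair Bayes-optimal* if it minimizes $R$ among $\delta$-fair classifiers.

**Definition 2.3 (Threshold Rule).** A *threshold rule at* $t\in\mathbb R$ is a classifier equal to $1$ where $g>tw$ and to $0$ where $g<tw$. Points with $g=tw$ are *ties*. The parameter $t$ is *admissible* if some threshold rule at $t$ is $\delta$-fair.

The threshold rule that rejects all ties, and its disparity, are

$$f_t(x,a)=I\Big(\eta_a(x)>\frac12+\frac t2\,w(x,a)\Big),\qquad D(t)=\mathrm{Dis}(f_t).$$

Zeng et al. prove their main theorem in the setting without ties, where

$$\mathbb P(g=tw)=0\quad\text{for all }t\in\mathbb R.\tag{N}$$

## 3 Weighted Medians and Fair Classification

Accepting an individual changes the accuracy by $g$ and the disparity by $w$. We therefore rank individuals by the ratio $r=g/w$, with $r=0$ where $w=0$, and give each the weight $|w|$. We then add a mass $2\delta$ at zero. This defines two finite measures on $\mathbb R$:

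$$\mu(B)=\mathbb E\big[|w|\,I(r\in B)\big],\qquad \nu(B)=\mu(B)+2\delta\,I(0\in B).\tag{3}$$

The added mass represents the slack in the constraint. Indeed, $|\mathrm{Dis}(f)|\le\delta$ holds exactly when $\mathrm{Dis}(f)+2\delta z=\delta$ for some $z\in[0,1]$. The variable $z$ acts as the decision on one more individual, with $g=0$ and $w=2\delta$.

**Definition 3.1 (Weighted Median).** A point $t$ *balances* a finite measure $m$ on $\mathbb R$ if

$$m(t,\infty)\le\delta+\mathbb Ew^-\qquad\text{and}\qquad m(-\infty,t)\le\delta+\mathbb Ew^+.\tag{4}$$

A *weighted median* is a point that balances $\nu$.

The two bounds in (4) add up to $\nu(\mathbb R)$, so a weighted median is a quantile of $\nu$. When $\mathbb Ew=0$ the bounds are equal, and it is a median in the usual sense. We need two familiar facts.

**Lemma 3.2 (Quantiles).** *The points that balance a finite measure form a closed interval, possibly empty. A weighted median exists, except possibly when $\delta=0$ and exactly one of $\mathbb Ew^+$, $\mathbb Ew^-$ is zero.*

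## 4 Fair Bayes-Optimal Classifiers and the Fairness-Accuracy Tradeoff

### 4.1 Form of Fair Bayes-Optimal Classifiers

The two measures in (3) play different roles. Balancing $\mu$ is equivalent to having a fair threshold rule, while balancing $\nu$ gives an optimal one. Since the measures differ only at zero, the admissible parameter closest to zero balances both.

**Theorem 4.1 (Fair Bayes-Optimal Classifiers via a Weighted Median).** *Let $\mathrm{Dis}$ be linear and let $\delta\ge0$. Suppose that some parameter is admissible; this is automatic if $\delta>0$ or $\mathbb Ew=0$.*

1. *There is a unique admissible parameter $t^\star$ of least absolute value. It is the weighted median closest to zero.*
2. *Some threshold rule at $t^\star$ is $\delta$-fair Bayes-optimal. It may be taken equal to a constant $\theta$ at the ties with $w>0$, and to $1-\theta$ at the other ties.*
3. *Under (N), we have*
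$$t^\star=\operatorname*{argmin}_t\{|t|:|D(t)|\le\delta\},\tag{5}$$
*and $f_{t^\star}$ is $\delta$-fair Bayes-optimal. If $\mathrm{Dis}$ is bilinear, this rule thresholds $\eta_a$ within each group. When $2-s_at^\star>0$, it reads*
$$f_{t^\star}(x,a)=I\Big(\eta_a(x)>\frac{1+b_at^\star}{2-s_at^\star}\Big).\tag{6}$$
*For a negative denominator the inequality is reversed, and for a zero denominator the rule is constant on the group.*

Part 3 is Theorem 4.2 of Zeng et al. (2024), with its implicit conditions made explicit. Part 2 is the distribution-free version from their Appendix B.4. Our proof dispenses with their Proposition 4.1 and Lemma A.2, the three cases for $D(0)$, and the two propositions and case-by-case tie-breaking formulas of Appendix B.4. The monotonicity and one-sided continuity studied there become properties of a distribution function.

Several ingredients are classical. Choosing a critical ratio as a quantile and randomizing there is the textbook construction of a most powerful test (Lehmann and Romano, 2005, Section 3.2). It also solves the continuous knapsack problem (Dantzig, 1957; Balas and Zemel, 1980), where complementing the variables of negative weight is a standard device. Up to sign, $1/r$ is the bias score of Chen et al. (2024).

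The mass at zero is modeled on the pseudo-observation that absorbs the penalty in the LAD-lasso (Wang et al., 2007). In fact, when $\mathbb Ew=0$, the dual function $\mathbb E(g-tw)^++\delta|t|$ of Hou and Zhang (2024) equals $\frac12\int|u-t|\,d\nu(u)$ plus a constant, so the median can also be read off from their formula. What we believe to be new is to start from the median, and to obtain existence, minimality of $|t|$ and tie-breaking by comparing $\mu$ with $\nu$.

**Corollary 4.2 (Common Disparity Measures).** *Suppose that $\eta$ has no atoms. A bilinear measure satisfies (N) unless $s_a=-2b_a\ne0$ for some $a$. For DD, DO and PD, and every $\delta\ge0$, the parameter (5) exists, satisfies $2-s_at^\star\ge1$, and makes (6) a $\delta$-fair Bayes-optimal classifier.*

For example, for DD one adds three measures: the law of $p_1(2\eta-1)$ given $A=1$, the law of $p_0(1-2\eta)$ given $A=0$, and a mass $2\delta$ at zero. Then $t^\star$ is the median of this sum that is closest to zero.

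### 4.2 The Role of the Hypotheses

The printed statement of Zeng et al. assumes only that $\eta_a(X)$ and $w(X,a)$ have densities. Condition (N), the existence of (5) and the positivity of the denominator in (6) are then used. None of the three follows from the densities.

**Example 4.3 (Three Boundary Cases).** Let $X$ be uniform on $[0,1]$, let $A$ be an independent fair coin, and let $\eta_a(x)=x$. Each weight below is bilinear and has a density in both groups.

- *Ties.* Take $w=2x-1$ and $0<\delta<1/4$. Then $D(t)$ equals $1/4$, $0$ and $-1/4$ for $t<1$, $t=1$ and $t>1$, respectively. So (5) selects $f_1\equiv0$, with error $1/2$. However, $4\delta\,I(x>1/2)$ is $\delta$-fair and has error $1/2-\delta$.
- *No admissible parameter.* Take $w=1-x$ and $\delta=0$. Then (N) holds, but $D(t)>0$ for all $t$, so (5) is undefined.
- *Negative denominator.* Take $w(x,0)=x/4$, $w(x,1)=2x$ and $\delta=D(2)=5/144$. Then $t^\star=2$, and $f_2$ rejects all of group $1$. Formula (6) would accept all of that group and violate the constraint.

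When no parameter is admissible, the problem is trivial. In that case $\delta=0$ and $w$ has one sign, by Lemma 3.2 and the admissibility of weighted medians. The fair classifiers are then those vanishing almost surely on $\{w\ne0\}$, and $I(w=0,\,g>0)$ is optimal by (1).

The next result identifies every case in which the deterministic rule of Zeng et al. is optimal. It also shows that, under their printed hypothesis, at most the treatment of ties needs changing.

**Proposition 4.4 (Deterministic Rules Without (N)).** *In the setting of Theorem 4.1, the following hold.*

1. *Whenever the minimizer in (5) exists, it equals $t^\star$. In that case, $f_{t^\star}$ is $\delta$-fair Bayes-optimal if and only if $t^\star D(t^\star)=|t^\star|\delta$.*
2. *If $\eta$ has no atoms, some $\{0,1\}$-valued threshold rule at $t^\star$ is $\delta$-fair Bayes-optimal.*

### 4.3 Fairness-Accuracy Tradeoff

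Let $T(\delta)$ be the least error of a $\delta$-fair classifier. The dual formula of Hou and Zhang (2024) and the convexity result of Zeng et al. (2024) now follow as consequences.

**Corollary 4.5 (Tradeoff Function).** *In the setting of Theorem 4.1,*

$$T(\delta)=\max_{t\in\mathbb R}\big\{\mathbb E\eta-\mathbb E(g-tw)^+-\delta|t|\big\},$$

*and $t^\star$ attains the maximum. In particular, $T$ is convex on $(0,\infty)$, and on $[0,\infty)$ if some parameter is admissible for $\delta=0$.*

### 4.4 Extensions

Parts 1 and 2 of Theorem 4.1 use only that the risk is a constant minus $\mathbb E[gf]$, for some integrable $g$. If false positives cost $c$ and false negatives cost $1-c$, they apply with $g=\eta-c$. If the protected attribute is unavailable at prediction time, they apply to classifiers on $\mathcal X$, with $g$ and $w$ replaced by $\mathbb E[g\mid X]$ and $\mathbb E[w\mid X]$.

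## 5 Summary and Discussion

Under one linear disparity constraint, finding the fair Bayes-optimal classifier amounts to finding a weighted median. Representing the tolerance by a mass at zero turns an inactive constraint into one more tie, which is why no separate cases arise.

The argument relies on the ordering of the real line. With several constraints, as for equalized odds, there is no single ratio to rank, and the duality methods cited above remain the natural tool.

## Appendix A. Proofs

### A.1 Proof of Lemma 3.2

The tail $m(t,\infty)$ is non-increasing and right-continuous in $t$, so the first inequality in (4) defines a closed interval. By symmetry, so does the second.

If both bounds in (4) are positive, then $0<\delta+\mathbb Ew^-<\nu(\mathbb R)$, and there is a least $q$ with $\nu(q,\infty)\le\delta+\mathbb Ew^-$. Minimality gives $\nu[q,\infty)\ge\delta+\mathbb Ew^-$, which is the second inequality in (4). If both bounds vanish, then $\nu=0$ and every point balances it. ∎

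### A.2 Proof of Theorem 4.1

**Step 1: $t$ is admissible if and only if it balances $\mu$.** For a classifier $f$, put $\tilde f=f$ where $w>0$ and $\tilde f=1-f$ elsewhere, so that $wf=|w|\tilde f-w^-$. Where $w\neq0$, a threshold rule at $t$ has $\tilde f=1$ if $r>t$ and $\tilde f=0$ if $r<t$, while $\tilde f$ is free if $r=t$. The disparities of these rules are therefore exactly the numbers

$$\mu(t,\infty)+\theta\,\mu\{t\}-\mathbb Ew^-,\qquad\theta\in[0,1],\tag{7}$$

each attained by taking $\tilde f=\theta$ at ties. They run from $\mu(t,\infty)-\mathbb Ew^-$ to $\mathbb Ew^+-\mu(-\infty,t)$. This range meets $[-\delta,\delta]$ exactly when $t$ balances $\mu$.

**Step 2: $t^\star$ balances $\nu$.** Every weighted median is admissible, since $\mu\le\nu$. With Lemma 3.2, this gives the claim of automatic admissibility. Fix a weighted median $q$: the lemma supplies one if $\delta>0$, and any admissible parameter is one if $\delta=0$.

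The admissible parameters form a closed interval containing $q$, so its point $t^\star$ closest to zero lies between $0$ and $q$. Consider either open half-line with endpoint $t^\star$. If it misses $0$, it has the same mass under $\nu$ as under $\mu$. If it contains $0$, it lies inside the corresponding half-line with endpoint $q$. Either way its $\nu$-mass obeys (4), which proves part 1.

**Step 3: optimality.** Write $t=t^\star$. Since $\nu(t,\infty)\le\delta+\mathbb Ew^-\le\nu[t,\infty)$, we can choose $\theta\in[0,1]$ with

$$\nu(t,\infty)+\theta\,\nu\{t\}=\delta+\mathbb Ew^-.$$

Let $f^\star$ be the rule from Step 1 with this $\theta$. By (3) and (7),

$$\mathrm{Dis}(f^\star)=\delta-2\delta\,\big[I(t<0)+\theta\,I(t=0)\big].$$

Thus $f^\star$ is $\delta$-fair and $t\,\mathrm{Dis}(f^\star)=|t|\delta$. For every $\delta$-fair $f$, equation (1) now gives

$$R(f)-R(f^\star)=\mathbb E\big[(g-tw)(f^\star-f)\big]+\big(|t|\delta-t\,\mathrm{Dis}(f)\big)\ge0.\tag{8}$$

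The first term is nonnegative because $f^\star$ is a threshold rule at $t$, and the second because $f$ is $\delta$-fair. This proves part 2.

Under (N), every threshold rule at $t$ equals $f_t$ almost surely, so part 3 is a special case. Its bilinear form is a rearrangement of $g>tw$, that is, of $(2-s_at)\,\eta_a(x)>1+b_at$. ∎

### A.3 Proof of Corollary 4.2

In group $a$, we have $g-tw=(2-s_at)\eta-(1+b_at)$. As $\eta$ has no atoms, this vanishes with positive probability only if both coefficients are zero, which forces $s_a=-2b_a\ne0$. None of the weights (2) has this form, and each has $\mathbb Ew=0$. It remains to show that $s_at^\star\le1$.

For DD, $s_a=0$. For DO and PD, each group contributes mass $1$ to $\mu$, and $\mathbb Ew^+=\mathbb Ew^-=1$. Where $w\ne0$ in group $a$, the product $s_ar$ equals $(2\eta-1)/\eta$ or $(1-2\eta)/(1-\eta)$, respectively, and so is at most $1$. Hence the half-line $\{u:s_au>1\}$ receives mass only from the other group, and obeys its bound in (4) for $\mu$.

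Suppose that $s_at^\star>1$. Then the opposite half-line $\{u:s_au<1\}$ lies inside the corresponding half-line with endpoint $t^\star$, so it also obeys its bound. Thus $1/s_a$ is admissible and closer to zero than $t^\star$, a contradiction. ∎

### A.4 Proof of Proposition 4.4

For part 1, let $t_0$ be a minimizer in (5). It is admissible, so $t^\star$ lies between $0$ and $t_0$. If $t^\star\ne t_0$, choose $u$ strictly between them with $\mu\{u\}=0$. Then $u$ is admissible, and by (7) all threshold rules at $u$ have the same disparity. Hence $|D(u)|\le\delta$ with $|u|<|t_0|$, a contradiction. So $t_0=t^\star$, and (8) gives

$$R(f_{t^\star})-R(f^\star)=|t^\star|\delta-t^\star D(t^\star).$$

For part 2, take the threshold rule at $t^\star$ with $\tilde f=I(\eta\le v)$ at ties. Since $\eta$ has no atoms, its disparity is continuous in $v\in[0,1]$ and runs through all the values (7). Choose $v$ so that it equals $\mathrm{Dis}(f^\star)$. Both terms in (8) then vanish. ∎

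### A.5 Proof of Corollary 4.5

For every $t$ and every $\delta$-fair $f$,

$$\mathbb E[gf]=\mathbb E[(g-tw)f]+t\,\mathrm{Dis}(f)\le\mathbb E(g-tw)^++\delta|t|.$$

By Step 3 of Section A.2, equality holds for $t=t^\star$ and $f=f^\star$. The formula follows from (1). A maximum of affine functions of $\delta$ is convex. ∎
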